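# A covering proof of convergence for the nested optimization scheme with Piyavskij's method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The classical nested scheme minimizes a function over a box by solving univariate subproblems recursively. Grishagin, Israfilov and Sergeyev proved its convergence for an $L$-Lipschitz function when every subproblem is solved by Piyavskij's method with parameter $m>L$ and the accuracies $\varepsilon_1>\dots>\varepsilon_N$ tend to zero. We give a short proof that uses no reduced functions and no analysis of perturbed subproblems. The stopping rule implies that certain intervals around the trial points cover the search interval, and their radii telescope along one branch of the recursion. For any completed run with $m\ge L$ and exact function values, the argument bounds the error by $\frac L2(\sum_i\varepsilon_i^2)^{1/2}$, where $L$ is a Lipschitz constant in the Euclidean norm. This improves the earlier bound $\frac L2\sum_i\varepsilon_i$ and is attained.

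*Keywords:* Lipschitz global optimization, nested optimization, Piyavskij's method, non-uniform covering, convergence.

*2010 MSC:* 65K05, 90C26

## 1. Introduction

This note concerns the problem

$$f^*=f(y^*)=\min_{y\in P}f(y),\qquad P=[a_1,b_1]\times\dots\times[a_N,b_N], \tag{1}$$

where $a_i<b_i$ and the function $f$ is available only through its values. We assume that for some $L>0$

$$|f(y')-f(y'')|\le L\|y'-y''\|,\qquad y',y''\in P. \tag{2}$$

Throughout, $\|\cdot\|$ is the Euclidean norm.

Among the many approaches to this problem (see [1–3]), one of the oldest is the nested scheme [3–5], which treats the coordinates one at a time by a univariate method. For Strongin's univariate algorithm, convergence of the classical scheme was established in [4] and that of an adaptive scheme in [6]. For the method of Piyavskij [5] (see also Shubert [7]), convergence of the classical scheme is due to Grishagin, Israfilov and Sergeyev [8, Theorem 2].

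The difficulty is that inner subproblems are solved only approximately, so the values passed to an outer subproblem need not obey the Lipschitz condition. The proof in [8], the only one of this theorem known to us, has three parts. A sensitivity theorem for Piyavskij's method under bounded errors is proved by a case analysis. The Lipschitz property of the reduced functions $\min_{y_{i+1},\dots,y_N}f(y)$ is taken from [4]. Finally, a recurrence carries the errors from level to level. Gokcesu and Gokcesu [9] also treat inner errors as noise, in a nested algorithm with fixed trial budgets. Bouttier et al. [10] study perturbed evaluations for the non-nested multivariate form of Piyavskij's method.

Our proof never estimates the error of an inner subproblem. We rewrite the stopping rule as a covering property that holds for arbitrary data, and use it to choose one point at which $f$ was evaluated. Condition (2) is then applied once, to that point and $y^*$.

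The ingredients have known sources. Balls whose radii grow with the excess of a trial value over the best value underlie Evtushenko's non-uniform coverings [11, 12], and Lemma 1 below is Piyavskij's saw-tooth bound written in that language. Following the branch that leads to an optimizer is standard in the analysis of optimistic tree search [13, 14], and regularity is required only at the optimizer in [10, 14]. What we add is the observation that the covering radii telescope through the nested scheme.

Section 2 defines the algorithm, and Section 3 contains the whole convergence proof. Section 4 shows that the error bound is attained, and Section 5 concludes. Appendix A, which the proof does not use, deals with termination.

## 2. Scheme of dimensionality reduction

Piyavskij's method (PM) on an interval $[a,b]$ has a parameter $m>0$ and an accuracy $\varepsilon>0$. A *trial* at a point produces a real number, called its *outcome*. After trials at $a$ and $b$, the method repeats the following steps.

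**Step 1.** Write the trial points as $a=x_1<\dots<x_k=b$ and their outcomes as $z_1,\dots,z_k$.

**Step 2.** Choose an index $t$ that maximizes the *characteristic*

$$R(j)=\frac{m(x_j-x_{j-1})}{2}-\frac{z_{j-1}+z_j}{2},\qquad 2\le j\le k. \tag{3}$$

**Step 3.** Stop and return $w=\min_j z_j$ if

$$x_t-x_{t-1}\le\varepsilon. \tag{4}$$

**Step 4.** Otherwise divide the interval $(x_{t-1},x_t)$ by a new trial at

$$\hat x=\frac{x_{t-1}+x_t}{2}-\frac{z_t-z_{t-1}}{2m}. \tag{5}$$

The classical nested scheme with this method is called PM-C in [8]. A *subproblem of level $i$* is specified by fixed coordinates $u_1,\dots,u_{i-1}$ and is solved by running PM on $[a_i,b_i]$ with accuracy $\varepsilon_i$. The outcome of its trial at a point $u_i$ is

- the value returned by the subproblem of level $i+1$ specified by $u_1,\dots,u_i$, if $i<N$;
- the value $f(u_1,\dots,u_N)$, if $i=N$.

The result $\omega^*$ of PM-C is the value returned at level 1. It is therefore the least computed value of $f$. We write $\boldsymbol\varepsilon=(\varepsilon_1,\dots,\varepsilon_N)$.

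As in [8], the convergence theorem concerns *completed* runs, in which every subproblem that arises is solved, that is, stops by (4). The parameter $m$ may vary between subproblems and between iterations, since only its value at the moment of stopping enters the proof.

## 3. Convergence of the nested algorithm

We begin with a property of PM that involves no objective function.

**Lemma 1.** *Suppose that PM, with arbitrary real outcomes and parameter $m\ge L>0$, stops by (4) and returns $w$. Then for every $x\in[a,b]$ there is a trial point $x_j$ such that*

$$|x-x_j|\le\rho_j,\qquad\text{where}\quad \rho_j=\frac{\varepsilon}{2}+\frac{z_j-w}{L}.$$

PROOF. All outcomes are at least $w$. Hence the choice of $t$ and (4) give

$$R(j)\le R(t)\le \frac{m\varepsilon}{2}-w,\qquad 2\le j\le k. \tag{6}$$

Substituting (3) and using $m\ge L$, we obtain

$$x_j-x_{j-1}\le\varepsilon+\frac{(z_{j-1}-w)+(z_j-w)}{m}\le\rho_{j-1}+\rho_j.$$

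So each point of $[x_{j-1},x_j]$ is within $\rho_{j-1}$ of $x_{j-1}$ or within $\rho_j$ of $x_j$. ∎

**Theorem 1.** *Let $f$ satisfy (2), and let all subproblems of PM-C be solved with parameter $m\ge L$. Then*

$$0\le\omega^*-f^*\le\frac L2\|\boldsymbol\varepsilon\|. \tag{7}$$

*In particular, if $\varepsilon_{i+1}<\varepsilon_i$ for $1\le i<N$, then $\omega^*\to f^*$ as $\varepsilon_1\to0$.*

PROOF. Start with the subproblem of level 1, which returns $w_0=\omega^*$. For $i=1,\dots,N$, apply Lemma 1 with $x=y_i^*$ to the current subproblem, which has level $i$ and returns $w_{i-1}$. This gives a trial point $u_i$, with outcome $w_i\ge w_{i-1}$, such that

$$|y_i^*-u_i|\le\frac{\varepsilon_i}{2}+\frac{w_i-w_{i-1}}{L}.$$

If $i<N$, pass to the subproblem generated by this trial, which by definition returns $w_i$.

We arrive at a point $u=(u_1,\dots,u_N)$ with $w_N=f(u)$. The Euclidean norm of a nonnegative vector is at most the sum of its entries, so the triangle inequality gives

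$$\|y^*-u\|\le\frac{\|\boldsymbol\varepsilon\|}{2}+\sum_{i=1}^N\frac{w_i-w_{i-1}}{L}=\frac{\|\boldsymbol\varepsilon\|}{2}+\frac{w_N-\omega^*}{L}. \tag{8}$$

By (2) and (8),

$$f(u)-f^*\le L\|y^*-u\|\le\frac L2\|\boldsymbol\varepsilon\|+w_N-\omega^*. \tag{9}$$

Cancelling $f(u)=w_N$ proves the upper bound in (7). The lower bound holds because $\omega^*$ is a value of $f$. For decreasing accuracies $\|\boldsymbol\varepsilon\|\le\sqrt N\,\varepsilon_1$, which gives the limit. ∎

Since $\|\boldsymbol\varepsilon\|\le\sum_i\varepsilon_i$, Theorem 1 contains both Theorem 2 of [8] and the estimate $\frac L2\sum_i\varepsilon_i$ obtained in its proof. The sensitivity theorem on which that proof rests, [8, Theorem 1], is the case $N=1$ of the following by-product.

**Corollary 1.** *Under the assumptions of Theorem 1, suppose that each value of $f$ is computed with an absolute error of at most $\xi$. Then $|\omega^*-f^*|\le\frac L2\|\boldsymbol\varepsilon\|+\xi$.*

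PROOF. Lemma 1 allows arbitrary outcomes, so (8) and (9) still hold. Now use $w_N\le f(u)+\xi$ in (9), and note that $\omega^*\ge f^*-\xi$. ∎

## 4. An example attaining the bound

The estimate (7) cannot be improved for any $N$, $L$, $m\ge L$ and $\boldsymbol\varepsilon$. To see this, take integers $n_i\ge0$ and let

$$P=\prod_{i=1}^N[0,2^{n_i}\varepsilon_i],\qquad G=P\cap\prod_{i=1}^N\varepsilon_i\mathbb Z,\qquad f(y)=-L\min_{g\in G}\|y-g\|.$$

This function satisfies (2). It is the usual worst case of Lipschitz optimization, a function that vanishes wherever the method evaluates it.

Indeed, as long as all its outcomes are zero, PM at level $i$ bisects a longest interval, and it stops when all lengths equal $\varepsilon_i$. Its trial points are then multiples of $\varepsilon_i$. By induction from level $N$ to level 1, every subproblem whose fixed coordinates are grid coordinates has only zero outcomes. Hence $\omega^*=0$. On the other hand, $f^*\le f(\boldsymbol\varepsilon/2)=-\frac L2\|\boldsymbol\varepsilon\|$, so the upper bound in (7) is an equality.

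## 5. Conclusion

Convergence of the classical nested scheme with Piyavskij's method follows from a rearrangement of the stopping rule, a telescoping sum and one use of the Lipschitz condition. For completed runs with $m\ge L$ and exact function values, the same argument yields the sharp error bound $\frac L2\|\boldsymbol\varepsilon\|$. For equal accuracies this is $\sqrt N$ times smaller than $\frac L2\sum_i\varepsilon_i$. The adaptive nested scheme [6], in which subproblems may be left unfinished, has not been considered here.

## Appendix A. Termination

The formulation in [8] presupposes that each new trial lies inside the selected interval and that each univariate search ends. For arbitrary outcomes the point (5) need not be interior. Both presuppositions can be dropped if $m$ is constant within each subproblem and one stopping rule is added.

**Proposition A.1.** *Let $m\ge L$ be constant, and let PM also stop and return $w=\min_j z_j$ whenever $\hat x\notin(x_{t-1},x_t)$. Then, for arbitrary real outcomes, PM stops after finitely many trials and the conclusion of Lemma 1 holds.*

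PROOF. By (3) and (5),

$$m(\hat x-x_{t-1})=R(t)+z_{t-1},\qquad m(x_t-\hat x)=R(t)+z_t. \tag{A.1}$$

If $\hat x$ is not interior, one of these numbers is nonpositive, so $R(t)\le-w$. Thus (6) holds under either stopping rule, and the proof of Lemma 1 applies.

Now let an interval with characteristic $R$ be divided by a trial with outcome $z$. By (3) and (A.1), both parts have characteristic $R'=(R-z)/2$. If one of them is divided later, then (A.1) gives $R'+z>0$, which is equivalent to $R'<R$.

An infinite run would contain an infinite chain of divided open intervals $I_0\supset I_1\supset\cdots$, where each $I_n$, $n\ge1$, is one of the two parts of $I_{n-1}$. Let $J_n$ be the other part. Its characteristic equals that of $I_n$ and therefore exceeds that of $I_{n+1}$. Hence $J_n$ is divided before $I_{n+1}$, and so it is longer than $\varepsilon$. This is impossible, because the infinitely many intervals $J_n\subset[a,b]$ are pairwise disjoint. ∎

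By induction from level $N$ to level 1, PM-C with this additional rule always terminates. Theorem 1 and Corollary 1 hold for it with the same proofs.
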